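# One Action per Sample: Exponential Stability of Weighted Iterative Sequential Action Control for Systems with Controllable Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Iterative Sequential Action Control (iSAC) updates a receding horizon plan by inserting one constant action per sample. We show by a counterexample that its convergence theorem fails as stated, and prove stronger conclusions for a modified method with a weighted cost. The plant is smooth, control-affine and input-constrained, has no finite escape time, and has a uniformly controllable linearization with independent inputs. If the initial plan costs no more than a specified level, then for all small sampling times the loop is exponentially stable at any prescribed rate and input-to-state stable for small disturbances. No terminal controller, control penalty or convexity is needed. For time-invariant plants, suitable weights and initial plans cover any compact set of null-controllable states. The zero initial control suffices for linear plants with convex cost, and for globally Lipschitz triangular plants on a ball proportional to the input bound.

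## I. Introduction

Model-predictive control (MPC) obtains feedback by repeatedly optimizing a control signal over a moving horizon. When sampling is fast, little of this optimization fits between two measurements. It is therefore natural to ask how little suffices for stability.

Sequential Action Control (SAC) [2] computes a single constant action per sample. Tzorakoleftherakis and Murphey [1] introduced iSAC, which retains earlier actions and imposes a contractive constraint on the cost. Their Theorem 1 asserts that the state tends to the origin when the sampling time is small. However, the proof finds a suitable sampling time for each plan separately, whereas the closed loop needs one that works for all plans. We show that such a sampling time need not exist and that convergence can fail.

This paper supplies the missing uniformity for a weighted version of iSAC, assuming a controllable linearization. The main step concerns plans whose cost is below a certain level. If the terminal cost is a significant part of the total, one action removes a fixed fraction of it. Otherwise, shifting the horizon already contracts the weighted cost. In place of attractivity we obtain exponential stability at any prescribed rate, robustness to small persistent disturbances, and a performance bound. We also dispense with the assumption of [1] that the switching function does not vanish along the closed loop.

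Earlier stability results ask more of the designer or of the optimizer. Suboptimal MPC [4] uses terminal constraints. Analyses with a limited number of iterations [5]–[7] assume that the optimizer converges linearly and that the exactly solved scheme is stabilizing. Alamir [8] and Perez et al. [9] replace terminal ingredients by weights that increase along the horizon, which is the closest precedent for our cost, but they use global minimizers. Westenbroek et al. [10] need only approximate stationary points, but must reach one at every step, with unconstrained inputs, strongly convex costs and a matching condition. Stabilization of partial differential equations by SAC is studied in [3]. We know of no earlier stability theorem for a single needle variation per sample on this class of nonlinear, input-constrained plants.

Two ingredients are classical. Exponential weighting as a way to prescribe a decay rate goes back to Anderson and Moore [11], and Proposition 2 adapts the descent estimate of strong variation methods [12], [13]. The new parts are the counterexample, the lower bound of Proposition 4, and its closed-loop consequences.

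Section II reviews iSAC and gives the counterexample. Section III describes the weighted method, and Section IV states the stability theorems. Applications and limitations follow in Section V, and Section VI concludes. Proofs are collected in the Appendix.

## II. Preliminaries – Iterative Sequential Action Control

Consider
$$\dot x=f(t,x,u)=g(t,x)+h(t,x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}$$
where $\mathcal U\subset\mathbb R^p$ is a compact box containing the ball $|u|\le r$ for some $r>0$. Controls are measurable and $\mathcal U$-valued. The nominal control is zero, and the running cost is $\ell(t,x)$. The following assumptions are in force throughout.

**Assumption 1.** The maps $g,h$ are $C^2$, and $g(t,0)=0$. They and their derivatives up to order two are bounded for bounded $x$, uniformly in $t$. For all $a,T>0$ there is $a'$ such that every solution with $|x(t)|\le a$ at some time $t$ exists on $[t-T,t+T]$ and is bounded there by $a'$.

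The last condition holds, for example, if $D_xf$ is bounded.

**Assumption 2.** The cost $\ell$ is $C^2$, its Hessian in $x$ is bounded for bounded $x$ uniformly in $t$, and for some $q_1,q_2>0$,
$$q_1|x|^2\le\ell(t,x)\le q_2|x|^2,\qquad |\nabla_x\ell(t,x)|\le q_2|x|.$$

**Assumption 3.** Let $A(t)=D_xg(t,0)$ and $B(t)=h(t,0)$. The matrix $B^TB$ is uniformly positive definite. There are $\delta,\sigma_0>0$ such that every solution of $\dot\pi=-A^T\pi$ satisfies
$$\int_t^{t+\delta}|B^T\pi|\,ds\ge\sigma_0|\pi(t+\delta)|\quad\text{for all }t.$$

This is uniform controllability in dual form. For a time-invariant plant, Assumption 3 says that $B$ has full column rank and $(A,B)$ is controllable, and then every $\delta>0$ is allowed.

**Definition 1.** A *plan* at time $t$ is a solution $(x,u)$ of $\dot x(s)=f(t+s,x(s),u(s))$ on the horizon $[0,T]$. An *action* $(u_A,\lambda_A,\tau_A)$ replaces $u$ by the constant $u_A\in\mathcal U$ on $[\tau_A,\tau_A+\lambda_A]\subset[0,T]$ and leaves $x(0)$ unchanged.

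We suppress the argument $t+s$. The sampling instants are $t_i=it_s$, with $0<t_s\le T$. The *default plan* $(x_i^{\rm def},u_i^{\rm def})$ starts at the measured state $x_{cl}(t_i)$ and uses
$$u_i^{\rm def}(s)=\begin{cases}u_{i-1}^*(s+t_s),&0\le s\le T-t_s,\\0,&T-t_s<s\le T.\end{cases}$$
At $i=0$ it is the *initial plan*, determined by $x_0$ and an initial control $u^{\rm in}$. One action turns the default plan into $(x_i^*,u_i^*)$, and $u_i^*$ is applied for $t_s$ seconds. The costs of these two plans are denoted $J_i^{\rm def}$ and $J_i$.

In [1], with zero nominal control, $u^{\rm in}=0$ and the cost is $\int_0^T\ell\,ds+m(x(T))$. Let $\rho$ be the adjoint of the default plan and $\Gamma=h^T\rho$ the switching function. The action value is the saturation of
$$u_i^{\rm def}+\alpha_d(\Gamma\Gamma^T+R_u)^{-1}\Gamma \tag{2}$$
at time $\tau_A$, where $\alpha_d<0$ and $R_u>0$. The duration is to be chosen so that
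$$J_i-J_{i-1}\le-\int_{t_{i-1}}^{t_i}\ell(t,x_{cl}(t))\,dt. \tag{3}$$

**Proposition 1 (Counterexample).** For every $T>0$ there are a planar plant satisfying Assumptions 1 and 3, all of whose states can be steered to the origin, and a nonempty compact set $\Omega\not\ni0$ with the following property. Take $\ell=m=|x|^2$, $u^{\rm in}=0$, $x_0\in\Omega$ and the action values (2). For every $t_s$ and every choice of application times and durations:

1. all plans and the closed-loop state remain in $\Omega$;
2. at every step $\Gamma>0$, and neither the default nor the nominal control is optimal;
3. constraint (3) fails at some step.

*Proof:* See Appendix A.

Thus Assumptions 1–5 of [1] hold in this example, but the conclusion of its Theorem 1 does not.

## III. From iSAC to Weighted iSAC

We make two changes. The cost is weighted along the horizon, and the action is selected from the mode insertion gradient [14] integrated over its whole duration.

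### A. Weighted cost

Fix a desired rate $\kappa>0$, a number $\alpha>2\kappa$, a horizon $T\ge\delta$ and a weight $\mu\ge1$. The cost of a plan is
$$J=R+E,\qquad R=\int_0^Te^{\alpha s}\ell(x(s))\,ds,\qquad E=\mu e^{\alpha T}|x(T)|^2. \tag{4}$$
As in [1], the control is not penalized. The terminal cost need not be a control Lyapunov function.

### B. Steps for computing an action

*1) Predict.* Simulate the default plan $(x,u)$ and its adjoint
$$\dot\rho=-e^{\alpha s}\nabla_x\ell-D_xf^T\rho,\qquad\rho(T)=2\mu e^{\alpha T}x(T).$$
With $\Gamma=h(x)^T\rho$, compute the *gap*
$$G=\int_0^T\varphi\,ds,\qquad\varphi(s)=\max_{v\in\mathcal U}\Gamma(s)^T(u(s)-v)\ge0.$$
A plan with $G=0$ satisfies Pontryagin's principle and is called an *extremal*. In that case no action is taken.

*2) Compute the action value.* On an interval $I=[\tau,\tau+\lambda]$, choose $v\in\mathcal U$ to minimize
$$D(v,\tau,\lambda)=\int_I\Gamma^T(v-u)\,ds.$$
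Each component of $v$ is its lower or upper bound, according to the sign of that component of $\int_I\Gamma\,ds$.

*3) Determine the application time.* For given $\lambda$, minimize the resulting value of $D$ over $\tau\in[0,T-\lambda]$. Ties may be broken arbitrarily.

*4) Determine the duration.* Carry out steps 2 and 3 for $\lambda=2^{-k}\min\{T,G\}$, $k=0,1,\dots$. Accept the first action that lowers the cost by at least $\lambda G/(4T)$.

We call this method *weighted iSAC*.

**Proposition 2 (Effect of one action).** For each $b>0$ there is $\Lambda=\Lambda(b)>0$ such that, for every plan with $J\le b$, the action satisfies $\lambda_A\le G\le\Lambda\sqrt J$ and lowers the cost by at least $G^2/\Lambda$. The number of trials in step 4 is bounded uniformly over these plans.

*Proof:* See Appendix B.

### C. A lower bound on the gap

The bound uses only the final window $W=[T-\delta,T]$. Write $\xi=\|x\|_{L^2(W)}$.

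**Definition 2.** A plan is *$(L,\sigma)$-regular* if $|D_xf|\le L$, $|h|\le L$ and $|g|\le L|x|$ along it on $W$, and every solution of $\dot\pi=-D_xf(x,u)^T\pi$ satisfies
$$\int_W|h(x)^T\pi|\,ds\ge\sigma|\pi(T)|. \tag{5}$$

**Proposition 3.** There are $L,\sigma>0$ and $\xi_0\in(0,\infty]$, independent of $\kappa,\alpha,\mu,T$, such that every plan with $\xi\le\xi_0$ is $(L,\sigma)$-regular.

*Proof:* See Appendix C.

Fix any such triple, and put
$$K=2\kappa+2L+1,\qquad\varepsilon=(\alpha-2\kappa)/K.$$

**Proposition 4 (Gap inequality).** There are $\vartheta>0$, depending only on $L,\sigma,\delta$, and $\mu_1$, depending only on these and on $q_1,q_2,\alpha,\kappa$, with the following property. If $\mu\ge\mu_1$, every $(L,\sigma)$-regular plan with $\xi\le\vartheta r$ and $E\ge\varepsilon R$ satisfies
$$G^2\ge\tfrac1{16}r^2\sigma^2\mu e^{\alpha T}E. \tag{6}$$

*Proof:* See Appendix D.

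The control in Proposition 4 may be saturated everywhere and may switch arbitrarily often. Since (6) is linear in $E$, Proposition 2 removes a fixed fraction of the terminal cost however close the plan is to the origin.

### D. Contractive constraint on the cost

Define
$$c=c_*e^{\alpha(T-\delta)},\qquad c_*=\tfrac12q_1\min\{\xi_0,\vartheta r\}^2,\qquad\mu_0=\max\{1,\mu_1,q_2e^{(2L+\alpha)\delta}\}. \tag{7}$$
The constant $c_*$ does not depend on $\kappa,\alpha,\mu$ or $T$. For $i\ge1$, the cost carried over from the previous plan is
$$S_i=\int_0^{T-t_s}e^{\alpha(s+t_s)}\ell(x_i^{\rm def}(s))\,ds+\mu e^{\alpha T}|x_i^{\rm def}(T-t_s)|^2.$$
Our contractive constraint is
$$J_i\le e^{-2\kappa t_s}S_i. \tag{8}$$
Without disturbances,
$$S_i=J_{i-1}-\int_{t_{i-1}}^{t_i}e^{\alpha(t-t_{i-1})}\ell(t,x_{cl}(t))\,dt, \tag{9}$$
so (8) implies (3) for the cost (4). The method never has to test this constraint.

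**Proposition 5 (Uniform feasibility).** Let $\mu\ge\mu_0$ and
$$t_s\le\min\Big\{\delta,\ \frac{r^2\sigma^2\mu e^{\alpha T}}{16K\Lambda(2c)}\Big\}. \tag{10}$$
Then weighted iSAC satisfies (8) at every step $i\ge1$ with $J_i^{\rm def}\le2c$.

*Proof:* See Appendix E.

## IV. Stability Analysis

### A. Exponential stability and disturbances

Let the plant be $\dot x_{cl}=f(t,x_{cl},u)+\eta(t)$, where the measurable disturbance $\eta$ is unknown to the controller. Write $\|\cdot\|_1$ for the norm of $L^1[0,T]$, and set
$$\Psi(t)=e^{-\kappa t}\big(|x_0|+\|u^{\rm in}\|_1\big)+\int_0^te^{-\kappa(t-s)}|\eta(s)|\,ds.$$

**Theorem 1 (Exponential and Input-to-State Stability).** Let Assumptions 1–3 hold. Fix $\kappa>0$, $\alpha>2\kappa$, $T\ge\delta$ and $\mu\ge\mu_0$. There are $t^*,\bar\eta,C>0$ such that weighted iSAC has the following properties for every $t_s\le t^*$, every initial plan of cost at most $c$, and every disturbance with $|\eta|\le\bar\eta$.

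1. At every step $i\ge1$, constraint (8) holds and $J_i\le c$.
2. For $t\in[t_i,t_{i+1}]$,
$$|x_{cl}(t)|+\|u_i^*\|_1\le\frac C{t_s}\Psi(t),\qquad|x_{cl}(t)|\le C\,\Psi(t)^{2/3}. \tag{11}$$
3. If $\eta=0$, then $\int_0^\infty e^{2\kappa t}\ell(t,x_{cl}(t))\,dt\le J_0$.

*Proof:* See Appendix F.

For each fixed $t_s$, the first bound in (11) gives exponential stability at rate $\kappa$ of the state together with the stored control. The second bound is uniform as $t_s\to0$. If $|\eta|\le\bar\eta$ and $\eta(t)\to0$, then $x_{cl}(t)\to0$, whether or not $\eta$ is integrable.

With $u^{\rm in}=0$, the theorem covers a neighborhood of the origin. Other initial plans give much larger regions.

**Corollary 1 (Region of attraction).** Let $X_0$ be a compact set whose points can all be steered to the origin at time $T_0$. Suppose $\alpha(T-T_0-\delta)$ exceeds a constant depending only on the plant, $\ell$, $\delta$, $X_0$ and $T_0$. Then, for each $\mu\ge\mu_0$, there is a finite set of piecewise constant controls such that each $x_0\in X_0$ has an initial plan of cost less than $c$ using one of them.

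For a time-invariant plant, every compact set of null-controllable states admits such a $T_0$, and every horizon $T>T_0$ is allowed if $\alpha$ is large enough.

*Proof:* See Appendix G.

### B. Arbitrary initial controls

When there are no expensive extremals, the method finds a suitable plan by itself.

**Theorem 2 (Start-Up from an Arbitrary Control).** Take the parameters of Theorem 1 and $\eta=0$. Let $X_0$ be compact and $0<c'\le c$. Suppose every extremal at time $0$ that starts in $X_0$ has cost less than $c'$. Then there are $N,\bar t,C>0$ such that, for all $t_s\le\bar t$, all $x_0\in X_0$ and all initial controls:

1. $J_i\le c'$ for some $i\le N$, and (8) holds at all later steps;
2. the bounds (11) hold for all $t\ge0$;
3. $\int_0^\infty e^{2\kappa t}\ell(t,x_{cl}(t))\,dt\le c'+Ct_s$.

*Proof:* See Appendix H.

## V. Applications

### A. Cart-pendulum

The model $\ddot\theta=a\sin\theta-bu\cos\theta$, $\ddot x_c=u$, with $a,b>0$, has bounded $D_xf$ and a controllable linearization at the upright position. For every horizon, Theorem 1 with $\mu\ge\mu_0$ and small $t_s$ gives local exponential stabilization from the zero control. Corollary 1 extends this to swing-up, given a long enough horizon and a sufficiently accurate initial maneuver.

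### B. Linear plants

For linear plants no initial maneuver is needed.

**Corollary 2.** Let $f=A(t)x+B(t)u$, let $\ell$ be convex in $x$, and choose $X_0,\alpha,T,\mu$ as in Corollary 1. Then Theorem 2 applies with $c'=c$. Moreover, let $V(x_0)$ be the minimum of (4) from $x_0\in X_0$ at time $0$. For every $\epsilon'>0$ and all small $t_s$, the undisturbed closed loop satisfies
$$\int_0^\infty e^{2\kappa t}\ell(t,x_{cl}(t))\,dt\le V(x_0)+\epsilon'.$$

*Proof:* See Appendix H.

### C. Triangular plants

Let $x=(x^1,\dots,x^k)$ with blocks in $\mathbb R^p$, and consider
$$\dot x^j=g^j(t,x^1,\dots,x^{j+1})\quad(j<k),\qquad\dot x^k=g^k(t,x)+u. \tag{12}$$
This class includes the torque-driven pendulum and the single-link flexible-joint arm. For these two systems, [10] shows that first-order MPC can be trapped at stationary points however long the horizon. The weighted cost avoids such traps when the input bound is large enough, even if $\ell$ is not convex.

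**Theorem 3 (Triangular Plants).** Let (12) and $\ell$ satisfy Assumptions 1 and 2. Suppose $D_xg$ is bounded and the symmetric parts of $\partial g^j/\partial x^{j+1}$ are uniformly positive definite. Fix any $T>0$ and $\alpha>2\kappa>0$. Then Assumption 3 holds with $\delta=T$, and $\mu_0$ can be chosen independently of $\mathcal U$. For each $\mu\ge\mu_0$ there is $\gamma>0$, also independent of $\mathcal U$, such that Theorem 1 applies with $u^{\rm in}=0$ whenever $|x_0|\le\gamma r$.

*Proof:* See Appendix I.

### D. Discussion and Limitations

The results are not global for a fixed design, and they cannot be. The proof of Proposition 1 also traps weighted iSAC when it starts in $\Omega$ with zero control. Some condition on the initial plan is therefore necessary.

For time-invariant plants, controllability of $(A,B)$ is necessary if every rate is to be attainable. Indeed, let $v\ne0$ satisfy $v^*A=\zeta v^*$ and $v^*B=0$. Then
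$$v^*\dot x=\zeta v^*x+O(|x|^2+|x||u|).$$
If the first bound in (11) holds with $u^{\rm in}=0$ and $\eta=0$, this gives $v^*x_{cl}(t)=e^{\zeta t}v^*x_0+O(|x_0|^2)$ for each fixed $t$. Letting $x_0\to0$ along a ray on which $v^*x_0\neq0$, and then $t\to\infty$, yields $\operatorname{Re}\zeta\le-\kappa$. We do not claim that the rank condition on $B$ is necessary.

In particular, nonholonomic parking is not covered. For $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1u_2-x_2u_1$ and $\ell=|x|^2$, no single action improves the zero plan at $(0,0,x_3)$, because it leaves $x_3$ unchanged.

Finally, the constants are conservative, and we report no simulations. The actions become short saturated pulses near the origin, and a minimum pulse width is not modeled.

## VI. Conclusion

Fast sampling alone does not make the contractive constraint of iSAC feasible. With a weighted cost and a controllable linearization with independent inputs, it becomes feasible on a whole sublevel set for one fixed sampling time. On that set, a single action per sample gives exponential stability at a prescribed rate and robustness to small disturbances. Plants with an uncontrollable linearization remain outside the result.

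## Appendix

Throughout, $C$ and $O(\cdot)$ denote bounds that may change from line to line. They are independent of $t_s$, of the time, and of the particular plan in the family considered. By (4) and Assumption 1, a family of plans has bounded cost if and only if it has bounded initial states. In that case its states and adjoints are uniformly bounded and uniformly Lipschitz in $s$.

### A. Proof of Proposition 1

Let $\Phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,4]$ and to $1$ on $[5,\infty)$. For $a\in(0,1]$ and $x=(z,y)$, consider
$$\dot z=-u-\Phi(az),\qquad\dot y=a(3z-y)+u,\qquad|u|\le1.$$
Here $|D_xf|\le Ca$, with $C$ independent of $a$. Also $B=(-1,1)^T$ and $AB=(0,-4a)^T$, so Assumptions 1 and 3 hold. Any state can be steered to the origin: drive $z$ to zero, wait until $y$ is small, and use local controllability.

Let
$$\Omega=\{3\le az\le5,\ \ 2z\le y\le15/a\}.$$
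This set is forward invariant under all controls with values in $[-1,0]$. Indeed, $\dot z\ge0$ for $az\le4$ and $\dot z\le0$ for $az\ge5$. For $3\le az\le5$,
$$\tfrac d{dt}(y-2z)=-a(y-2z)+az+3u+2\Phi\ge-a(y-2z),\qquad\dot y\le-a(y-15/a).$$

On $\Omega$ we have $B^Tx=y-z\ge3/a$ and $|x|\le16/a$. Consider the cost $\int_0^T\omega(s)|x|^2ds+|x(T)|^2$ with $0\le\omega\le1$. Along any plan in $\Omega$, its adjoint satisfies $|\rho|\le C/a$. Hence
$$\Gamma(s)=2B^Tx(T)+\int_s^T\big(2\omega B^Tx+B^TD_xf^T\rho\big)\,ds'\ge\frac6a-C,$$
where $C$ depends only on $T$ and $\Phi$. Fix $a$ so small that the right side is positive.

Take $\omega=1$. If the default plan starts in $\Omega$ and its control has values in $[-1,0]$, then $\Gamma>0$, so the saturated value (2) also lies in $[-1,0]$. Induction gives item 1 and $\Gamma>0$. The default and nominal controls vanish on a final interval, where lowering them reduces the cost to first order. This proves item 2. If (3) held at all steps, then $\int_0^\infty|x_{cl}|^2dt\le J_0$, which is impossible in $\Omega$.

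For the claim in Section V-D, divide (4) by $\mu e^{\alpha T}$. This gives a cost of the above form, so every action of weighted iSAC has value $-1$ and the same induction applies. ∎

### B. Proof of Proposition 2

Let $(x,u)$ have cost at most $b$. Gronwall's inequality and Assumption 2 give
$$|\rho|\le C\Big(|x(T)|+\int_0^T|x|\,ds\Big)\le C\sqrt J,$$
so $G\le C\sqrt J$. Also, $\Gamma$ is Lipschitz with a uniform constant. We may assume $G>0$.

Apply an action with value $v$ on an interval $I$ of length $\lambda$, and call the new state $x+z$. By Gronwall's inequality, $|z|\le C\lambda$. Therefore
$$\dot z=D_xf(x,u)z+\mathbf 1_I\big[h(x)(v-u)+O(\lambda)\big]+O(\lambda^2).$$
Integrating $\frac d{ds}(\rho^Tz)$ with $z(0)=0$ gives
$$\rho(T)^Tz(T)+\int_0^Te^{\alpha s}\nabla_x\ell^Tz\,ds=D(v,\tau,\lambda)+O(\lambda^2).$$
By Taylor's theorem, the left side is the change in cost $\Delta J$ up to $O(\lambda^2)$. Thus $\Delta J\le D+C\lambda^2$.

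Cover $[0,T]$ by $\lceil T/\lambda\rceil\le2T/\lambda$ subintervals of length $\lambda$. Since $\varphi\ge0$, one of them, $I=[\tau,\tau+\lambda]$, has $\int_I\varphi\,ds\ge\lambda G/(2T)$. Let $v$ minimize $\Gamma(\tau)^Tv$ over $\mathcal U$. Because $\Gamma$ is Lipschitz, $\Gamma(s)^T(u(s)-v)\ge\varphi(s)-C\lambda$ on $I$. Steps 2 and 3 give a value of $D$ at least as small as this choice does, so
$$\Delta J\le-\frac{\lambda G}{2T}+C_1\lambda^2$$
for a uniform constant $C_1$.

A trial is therefore accepted whenever $\lambda\le G/(4TC_1)$. This holds once $2^{-k}\le1/(4TC_1)$, which bounds the number of trials. Since $G$ is bounded, the accepted duration satisfies $G/C\le\lambda_A\le G$. The decrease is at least $\lambda_AG/(4T)\ge G^2/\Lambda$ for suitable $\Lambda$. ∎

### C. Proof of Proposition 3

Let $L$ bound $|D_xf|$ and $|h|$, and let $F$ bound $|f|$, for $|x|\le1$ and $u\in\mathcal U$. Then $|g|\le L|x|$ there.

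Let $a\in(0,1]$. If $|x|\ge a$ somewhere on $W$, then $|x|\ge a/2$ on a subinterval of $W$ of length at least $\min\{\delta/2,a/(2F)\}$. Hence there is $\xi_0>0$ such that $\xi\le\xi_0$ implies $|x|<a$ on $W$. It remains to prove (5) for small $a$.

On $W$ we have $\dot x=Bu+O(a)$, so $u=B^+\dot x+O(a)$ with $B^+=(B^TB)^{-1}B^T$. Let $N_j(t)$ be the Jacobian at $x=0$ of the $j$th column of $h$. Then
$$\Delta:=D_xf(x,u)-A=\sum_j(B^+\dot x)_jN_j+O(a).$$
The matrices $B^+$ and $N_j$ are bounded and Lipschitz in time. Integration by parts therefore gives
$$Y(s):=\int_s^T\Delta^T\,ds'=O(a),\qquad s\in W.$$

Let $\dot\pi=-D_xf^T\pi$ and $\dot{\bar\pi}=-A^T\bar\pi$ have the same value at $T$, and put $e=\pi-\bar\pi$. A second integration by parts gives
$$e(s)=\int_s^TA^Te\,ds'+Y(s)\pi(s)+\int_s^TY\dot\pi\,ds'.$$
Both $|\pi|$ and $|\dot\pi|$ are at most $C|\pi(T)|$, so Gronwall's inequality yields $|e|\le Ca|\pi(T)|$. Since $h(x)=B+O(a)$, Assumption 3 gives
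$$\int_W|h^T\pi|\,ds\ge(\sigma_0-Ca)|\pi(T)|.$$
Take $\sigma=\sigma_0/2$ and $a$ small. All constants depend only on the plant and $\delta$. ∎

### D. Proof of Proposition 4

Put
$$M=Le^{L\delta},\qquad d=\frac\sigma{4M},\qquad\nu=\frac d\delta,\qquad w=e^{\alpha T},\qquad P=|\rho(T)|=2\sqrt{\mu wE}.$$
Solutions in (5) satisfy $|h^T\pi|\le M|\pi(T)|$ on $W$. Thus $\sigma\le M\delta$ and $\nu\le1/4$.

*Step 1: the terminal cost dominates the adjoint.* We have $E/\varepsilon\ge R\ge q_1we^{-\alpha\delta}\xi^2$, and so
$$w^2\xi^2\le\frac{e^{\alpha\delta}P^2}{4q_1\varepsilon\mu}.$$
For $\mu\ge\mu_1:=q_2^2\delta e^{\alpha\delta}/(4q_1\varepsilon\nu^2)$, it follows that
$$wq_2\sqrt\delta\,\xi\le\nu P. \tag{13}$$
Let $\dot\pi=-D_xf^T\pi$ with $\pi(T)=\rho(T)$. Variation of constants and (13) give, on $W$,
$$|\rho-\pi|\le e^{L\delta}wq_2\int_W|x|\,ds\le\nu e^{L\delta}P,\qquad|\rho|\le2e^{L\delta}P.$$

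Let $\chi$ vanish at the endpoints of $W$, equal $1$ on $[T-\delta+d,T-d]$, and be linear on the two remaining intervals. By (5),
$$\int_W\chi|\Gamma|\,ds\ge\sigma P-2dMP-\delta\nu MP=\frac{\sigma P}4. \tag{14}$$

*Step 2: the current control contributes little.* Since $\Gamma^Tu=\rho^T(\dot x-g)$, integration by parts gives
$$\int_W\chi\Gamma^Tu\,ds=-\int_W\big(\dot\chi\rho^Tx+\chi\dot\rho^Tx+\chi\rho^Tg\big)\,ds.$$
Now use $|\dot\chi|\le1/d$, $|g|\le L|x|$, $|\dot\rho|\le wq_2|x|+L|\rho|$ and (13):
$$\Big|\int_W\chi\Gamma^Tu\,ds\Big|\le2e^{L\delta}\Big(\frac1d+2L\Big)\sqrt\delta\,P\xi+wq_2\xi^2\le C_2P\xi, \tag{15}$$
where $C_2=2e^{L\delta}(1/d+2L)\sqrt\delta+1/\sqrt\delta$.

*Step 3: conclusion.* The set $\mathcal U$ contains the ball of radius $r$, so $\varphi\ge r|\Gamma|+\Gamma^Tu$. Set $\vartheta=\sigma/(8C_2)$. Since $\varphi\ge0$, (14) and (15) give
$$G\ge\int_W\chi\varphi\,ds\ge\frac{r\sigma P}4-C_2P\xi\ge\frac{r\sigma P}8.$$
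Squaring gives (6). ∎

### E. Proof of Proposition 5

Let $x,R,E,\xi$ refer to the default plan. From
$$q_1e^{\alpha(T-\delta)}\xi^2\le R\le2c$$
and (7), we get $\xi\le\min\{\xi_0,\vartheta r\}$. In particular, the plan is regular.

On $[T-t_s,T]\subset W$ the control is zero, so $|\dot x|\le L|x|$. Together with $\mu\ge q_2e^{(2L+\alpha)\delta}$, this gives
$$e^{\alpha t_s}\int_{T-t_s}^Te^{\alpha s}\ell\,ds\le t_sE,\qquad\mu e^{\alpha T}|x(T-t_s)|^2\ge(1-2Lt_s)E.$$
Therefore $S_i\ge e^{\alpha t_s}R+E-(2L+1)t_sE$. Using $e^y\ge1+y$, we obtain
$$e^{-2\kappa t_s}S_i\ge J_i^{\rm def}+Kt_s(\varepsilon R-E). \tag{16}$$

If $E\le\varepsilon R$, then (8) follows from (16) and $J_i\le J_i^{\rm def}$. Otherwise, Propositions 2 and 4 and (10) give
$$J_i\le J_i^{\rm def}-\frac{r^2\sigma^2\mu e^{\alpha T}}{16\Lambda(2c)}E\le J_i^{\rm def}-Kt_sE,$$
and (16) again gives (8). ∎

### F. Proof of Theorem 1

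We first estimate the effect of one sampling period. Put $n_i=\int_{t_{i-1}}^{t_i}|\eta|\,dt$.

**Lemma 1.** For each $b$ there is $C_3$ such that, for all small $t_s$, the conditions $J_{i-1}\le b$ and $|\eta|\le1$ imply
$$|x_{cl}(t)-x_{i-1}^*(t-t_{i-1})|\le C_3\int_{t_{i-1}}^t|\eta|\,ds,\qquad t\in[t_{i-1},t_i], \tag{17}$$
$$\sqrt{S_i}\le\sqrt{J_{i-1}}+C_3n_i,\qquad J_i^{\rm def}\le(1+C_3t_s)S_i. \tag{18}$$

*Proof.* For small $t_s$, the plant stays within distance $1$ of $x_{cl}(t_{i-1})$ during the period. Gronwall's inequality gives (17). The default plan thus starts in a bounded set, and a second application of Gronwall's inequality gives
$$|x_i^{\rm def}(s)-x_{i-1}^*(s+t_s)|\le Cn_i,\qquad0\le s\le T-t_s.$$

Replacing $x_i^{\rm def}(s)$ by $x_{i-1}^*(s+t_s)$ in the definition of $S_i$ gives a number at most $J_{i-1}$. By Assumption 2, $\sqrt\ell$ is Lipschitz in $x$ with constant $q_2/(2\sqrt{q_1})$. Minkowski's inequality now gives the first part of (18).

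On the last interval of the default plan, $|\dot x|\le C|x|$. The running cost on that interval plus the terminal cost is therefore at most $(1+Ct_s)\mu e^{\alpha T}|x_i^{\rm def}(T-t_s)|^2$. The remaining running cost is at most the integral in $S_i$. This proves the second part. ∎

*Step 1: the cost.* Apply Lemma 1 with $b=c$. Choose $t^*$ so that the lemma applies, (10) holds, and $(1+C_3t^*)e^{2\kappa t^*}\le2$. Put $\bar\eta=\min\{1,\kappa\sqrt c/C_3\}$.

We have $J_0\le J_0^{\rm def}\le c$. If $J_{i-1}\le c$, then (18) gives
$$\sqrt{S_i}\le(1+\kappa t_s)\sqrt c\le e^{\kappa t_s}\sqrt c,\qquad J_i^{\rm def}\le2c.$$
Proposition 5 yields (8), and hence $J_i\le c$. This proves item 1 by induction. It also shows that
$$\sqrt{J_i}\le e^{-\kappa t_s}\big(\sqrt{J_{i-1}}+C_3n_i\big). \tag{19}$$

On bounded sets $|f|\le C(|x|+|u|)$, so $\sqrt{J_0^{\rm def}}\le C\Psi(0)$. Also $\Psi(t')\le e^{\kappa(t-t')}\Psi(t)$ for $t'\le t$. Iterating (19) and using (18), we obtain
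$$\sqrt{J_i}\le\sqrt{J_i^{\rm def}}\le C\Psi(t_i)\quad\text{for all }i. \tag{20}$$

*Step 2: the state.* Apart from a null set, each nonzero value of $u_i^*$ has one of two sources. It comes from $u^{\rm in}$, which is possible only if $t_i<T$, or from an action at a step $j$ with $t_i-T<t_j\le t_i$. There are at most $1+T/t_s$ such steps. By Proposition 2 and (20), each of these actions lasts at most $C\Psi(t_i)$. Hence
$$\|u_i^*\|_1\le\frac C{t_s}\Psi(t_i).$$
Gronwall's inequality, applied backward from $T$, gives
$$\max_s|x_i^*(s)|\le C\big(|x_i^*(T)|+\|u_i^*\|_1\big)\le\frac C{t_s}\Psi(t_i).$$
With (17), this is the first bound in (11).

For the second, let $a=\max_s|x_i^*(s)|$. The plans are uniformly bounded and uniformly Lipschitz, so $|x_i^*|\ge a/2$ on an interval of length at least $a/C$. Thus $a^3\le CJ_i$. Now use (20), (17) and the boundedness of $\Psi$.

*Step 3: performance.* If $\eta=0$, then (8), (9) and $\alpha>2\kappa$ give
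$$e^{2\kappa t_i}J_i\le e^{2\kappa t_{i-1}}J_{i-1}-\int_{t_{i-1}}^{t_i}e^{2\kappa t}\ell(t,x_{cl}(t))\,dt. \tag{21}$$
Summing over $i$ proves item 3. ∎

### G. Proof of Corollary 1

Steer $x_0\in X_0$ to the origin at time $T_0$ and continue with zero control. By Assumption 1, these trajectories are uniformly bounded. For $T\ge T_0$ their cost is at most $C_0e^{\alpha T_0}$, where $C_0\ge c_*$ is independent of $\alpha,\mu,T$. This is less than $c$ whenever
$$\alpha(T-T_0-\delta)>\log(C_0/c_*).$$
The cost is continuous in $(x_0,u)\in\mathbb R^n\times L^1$, and piecewise constant controls are dense. Compactness of $X_0$ gives the finite set of controls.

For a time-invariant plant, controllability of the linearization provides a neighborhood of the origin that can be steered to it in unit time. Each null-controllable state therefore has a neighborhood that can be steered to the origin in a common time. Compactness gives $T_0$. Given $T>T_0$, first choose $\delta<T-T_0$ and then take $\alpha$ large. ∎

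### H. Proofs of Theorem 2 and Corollary 2

Let $b$ bound the cost of all plans that start within distance $1$ of $X_0$. We claim that there are $a\in(0,1]$ and $G_0>0$ with the following property: every plan at a time in $[0,a]$ that starts within distance $a$ of $X_0$ and has $J\ge c'$ satisfies $G\ge G_0$.

Otherwise there is a sequence of plans with $J\ge c'$ whose times, initial distances to $X_0$ and gaps tend to zero. Along a subsequence, the states and adjoints converge uniformly and the controls converge weak-$*$. The limit control is $\mathcal U$-valued by convexity. Since $f$ and $D_xf$ are affine in $u$, we may pass to the limit in the integral equations. The limit is a plan at time $0$ from $X_0$, together with its adjoint. The functions $\Gamma$ converge uniformly, so both $J$ and
$$G=\int_0^T\Gamma^Tu\,ds-\int_0^T\min_{v\in\mathcal U}\Gamma^Tv\,ds$$
converge. The limit is an extremal of cost at least $c'$, a contradiction.

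Let $\Lambda=\Lambda(b)$ and $N=\lceil2\Lambda b/G_0^2\rceil$. Choose $\bar t\le t^*$ so small that Lemma 1 applies at level $b$, $N\bar t\le a$, the state moves at most $a$ in time $N\bar t$, and $C_3b\bar t\le G_0^2/(2\Lambda)$.

Suppose $J_i>c'$ for all $i\le N$. Then $J_i^{\rm def}>c'$ as well, and the claim, Proposition 2 and (18) give
$$J_i\le(1+C_3t_s)J_{i-1}-\frac{G_0^2}\Lambda\le J_{i-1}-\frac{G_0^2}{2\Lambda},\qquad1\le i\le N.$$
Hence $J_N\le0$, a contradiction. So $J_{i_0}\le c'$ for some $i_0\le N$, and the induction in Step 1 of Appendix F applies from $i_0$ onward. This proves item 1.

For $i\le i_0$, (18) gives $J_i^{\rm def}\le(1+C_3\bar t)^NJ_0^{\rm def}$. Thus (20) holds for all $i$ with a larger constant, and Step 2 of Appendix F gives item 2. The cost accumulated before $t_{i_0}$ is at most $Ct_s$. By (21), the rest is at most $e^{2\kappa Nt_s}c'$. This proves item 3 and Theorem 2.

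In Corollary 2, $J$ is convex in the control. For any two controls $u,v$ from the same state,
$$J(v)\ge J(u)+\int_0^T\Gamma^T(v-u)\,ds\ge J(u)-G(u).$$
Every extremal is therefore a minimizer, and its cost is less than $c$ by Corollary 1. For the last assertion, apply Theorem 2 to $\{x_0\}$ with $c'=\min\{c,V(x_0)+\epsilon'/2\}$. ∎

### I. Proof of Theorem 3

Let $L\ge1$ bound $|D_xg|$, and let $aI$, with $a>0$, be a lower bound for the symmetric parts in the statement. Let $\mathcal H$ be the set of block matrices $H$ such that $|H|\le L$, $H^{ij}=0$ for $j>i+1$, and each $H^{j,j+1}$ has symmetric part at least $aI$. This set is compact and convex, and it contains every value of $D_xf$.

We claim that there is $\sigma>0$ such that
$$\int_0^T|\pi^k|\,ds\ge\sigma|\pi(T)|$$
whenever $\dot\pi=-H(s)^T\pi$ with $H$ measurable and $\mathcal H$-valued. If not, take a sequence with $|\pi(T)|=1$ and $\int_0^T|\pi^k|\,ds\to0$. Along a subsequence, the coefficients converge weak-$*$ to an $\mathcal H$-valued function and the solutions converge uniformly. The limit is a solution with $|\pi(T)|=1$ and $\pi^k\equiv0$.

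If $\pi^j,\dots,\pi^k$ vanish identically and $j>1$, the equation for $\pi^j$ reduces to $(H^{j-1,j})^T\pi^{j-1}=0$ almost everywhere. This block is invertible, so $\pi^{j-1}\equiv0$. By induction $\pi\equiv0$, a contradiction.

Since $h^T\pi=\pi^k$, Assumption 3 holds with $\delta=T$, and every plan is $(L,\sigma)$-regular. We may take $\xi_0=\infty$. The constants $L,\sigma,\vartheta,\mu_0$ do not depend on $\mathcal U$, and $c=q_1\vartheta^2r^2/2$. The zero plan has cost at most $(q_2T+\mu)e^{(\alpha+2L)T}|x_0|^2$. It therefore suffices to take
$$\gamma^2=\frac{q_1\vartheta^2}{2(q_2T+\mu)e^{(\alpha+2L)T}}.\qquad∎$$
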